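\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\med}{med}

\begin{document}

\title{\textbf{Optimal redress in historical claims problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A group of $n$ agents faces a claims problem in each period. We measure the gap between their accumulated awards and what a given rule recommends for the accumulated claims and endowments. We introduce a \textit{redress operator} that, for every rule and every sequence of problems, keeps the largest gap over agents and dates within $n$ times that of a planner who knows the future. If the rule is continuous and treats equals equally, no way of using history guarantees a smaller factor. For those rules, the same operator is optimal for every symmetric norm of the gaps, whereas the historical operator has no finite guarantee when $n\ge3$. For rules that are also scale invariant, we determine when guarantees are compatible with consistency. A finite factor is attainable if and only if the rule is consistent and its two-agent marginal shares at interior allocations are bounded away from zero. This excludes the proportional and Talmud rules. If the rule is moreover order preserving, the factor $n$ is attainable if and only if the rule belongs to the reverse TAL-family.
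\end{abstract}

\noindent \textbf{\textit{JEL numbers}}\textit{: D63, D71.}\medskip

\noindent \textbf{\textit{Keywords}}\textit{: claims, history, operator, consistency, competitive ratio, reverse Talmud rule.}

\newpage

\section{Introduction}

In the model of \cite{ONeill1982}, an endowment of a divisible good falls short of the claims that a group of agents hold on it, and a \textit{rule} decides how much each of them gets. The properties of rules are by now well understood \citep{Thomson19}. But water, public budgets and food aid are rationed repeatedly among the same recipients, who care about how they have been treated overall.

\cite{GMMS25} model this situation by means of \textit{historical claims problems}. They define a \textit{historical operator}, which adds past losses to present claims, applies a standard rule, and redistributes whatever exceeds present claims. They characterize this operator and show that it fails to preserve several axioms, consistency among them. They close by suggesting that history might supply a dynamic rationale for the classical rules. Their analysis takes one period at a time, and it leaves three questions open. How well can past grievances be redressed over time? Is the loss of consistency avoidable? And which rules does the dynamic setting single out? We answer these questions for the following criterion.

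Suppose that society endorses a rule $R$. At each date, an agent's \textit{entitlement} is what $R$ awards her when all claims and all endowments to date are added up. Her \textit{grievance} is her entitlement minus what she has received. Grievances cannot always be avoided, because past awards cannot be taken back and nobody can receive more than her present claim. We therefore compare the worst grievances that a procedure ever produces with the worst ones produced by a planner who knows the whole sequence of problems in advance. The \textit{ratio} of the procedure is the largest factor by which the former can exceed the latter. No assumption is made on how claims and endowments evolve.

We begin with a \textit{direct approach}. Our \textit{redress operator} tentatively gives each agent her entitlement net of her past awards, and then restores feasibility by a common shift. For every rule, its ratio is at most $n$ when grievances are measured by their largest absolute value. More generally, for every symmetric, convex, positively homogeneous and positive index $I$ of grievances, its ratio is at most an explicit number $\kappa^*_I$ (Theorem \ref{thm_upper}). If the rule is continuous and treats equals equally, no procedure has a ratio below $\kappa^*_I$ (Theorem \ref{thm_lower}). Thus, the cost of not knowing the future is the same for all those rules, and one operator attains it for all indices at once. For the same rules and at least three agents, the historical operator has an infinite ratio (Proposition \ref{prop_hist}).

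We then turn to an \textit{axiomatic approach}, and require the procedure to be consistent. Here we assume that the rule is continuous, treats equals equally and is scale invariant. Rules now differ sharply. A consistent procedure with finite ratios exists if and only if the rule is consistent and, in two-agent problems with interior allocations, each agent's share of additional endowment is bounded away from zero (Theorem \ref{thm_bounded}). The proportional and Talmud rules fail this test. For them, \textit{every} procedure with finite ratios is inconsistent. If the rule is also order preserving, a consistent procedure with the optimal ratio $n$ exists if and only if the rule belongs to the \textit{reverse TAL-family} of \cite{Brink17} (Theorem \ref{thm_char}). This family runs from constrained equal awards to constrained equal losses, and its only self-dual member is the reverse Talmud rule.

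Operators on rules go back to \cite{Thomson08}. \cite{Hougaard13} extend rules to problems with baselines, and \cite{MorenoTernero21} to dynamic problems in which past awards are summarized by an index. The shift in our operator has the form of the generalized equal awards rule of \cite{Timoner16}. These papers do not study guarantees relative to foresight. Theorems \ref{thm_bounded} and \ref{thm_char} are close in spirit to \cite{Moulin13}, who ask which rules extend consistently to static problems with several types of resource. In their setting the proportional rule does extend.

Our direct approach borrows from the theory of online algorithms, where equalization subject to constraints is called water-filling. In the carpool problem of \cite{Fagin83}, the best deterministic bound on unfairness is linear in $n$ and is attained by a greedy procedure \citep{Ajtai98,Coppersmith11}. \cite{Kuszmaul21} obtain a linear bound in a related scheduling game. We adapt two ideas from that literature: bounding the total deficit of any $k$ agents by a quadratic function of $k$, and repeatedly pairing agents with similar deficits. Errors there come from indivisibilities, whereas our good is divisible and our target may be infeasible. \cite{BarNoy03} compare online and offline schedules by their worst queue over time, as we do with grievances. \cite{Banerjee26a,Banerjee26b} use majorization to prove that water-filling is minimax optimal for many objectives at once. Their goal is to balance cumulative allocations, whereas ours is to follow, at all dates, the moving target set by an arbitrary rule. We know of no counterpart to Theorems \ref{thm_bounded} and \ref{thm_char} in this literature.

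Section 2 sets up the model. Section 3 introduces the redress operator and proves its optimality. Section 4 studies consistency, and Section 5 concludes.

\section{Model and basic concepts}

\subsection{Claims problems}

A population is a finite nonempty set $N\subset\mathbb{N}$, and $n=|N|$. For $z\in\mathbb{R}^N$ and $M\subseteq N$, let $z(M)=\sum_{i\in M}z_i$, $z_M=(z_i)_{i\in M}$ and $\|z\|=\max_i|z_i|$. We write $\mathbf{e}_i$ for the $i$-th unit vector, $\med$ for the median of three numbers, and $Z^N=\{z\in\mathbb{R}^N:z(N)=0\}$.

A \textbf{problem} is a triple $(N,c,E)$ with claims $c\in\mathbb{R}^N_+$ and endowment $0\le E\le c(N)$. We allow $c=0$, since a subgroup may claim nothing in some period. An \textbf{allocation} is a vector $x$ with $0\le x\le c$ and $x(N)=E$. It is \textbf{interior} if $0<x_i<c_i$ for each $i\in N$. A \textbf{(standard) rule} $R$ selects an allocation $R(N,c,E)$ for each problem.

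In the following examples, $\lambda\in\mathbb{R}$ is chosen so that awards add up to $E$. The \textbf{proportional rule} awards $\lambda c_i$. The \textbf{Talmud rule} awards $\min\{c_i/2,\lambda\}$ if $E\le c(N)/2$, and $\max\{c_i/2,c_i-\lambda\}$ otherwise. The \textbf{reverse TAL-family} consists of the rules
$$
R^\theta_i(N,c,E)=\med\{0,\ \theta c_i+\lambda,\ c_i\},\qquad \theta\in[0,1].
$$
The values $\theta=0$, $\theta=1$ and $\theta=1/2$ give the constrained equal awards, constrained equal losses and reverse Talmud rules, respectively.

A rule satisfies \textbf{equal treatment of equals} if equal claims receive equal awards. It is \textbf{order preserving} if $c_i\ge c_j$ implies $0\le R_i(N,c,E)-R_j(N,c,E)\le c_i-c_j$, which is a stronger requirement. It is \textbf{continuous} if it is jointly continuous in $(c,E)$. It is \textbf{scale invariant} if $R(N,\rho c,\rho E)=\rho R(N,c,E)$ for each $\rho>0$. It is \textbf{consistent} if $x=R(N,c,E)$ implies $x_M=R(M,c_M,x(M))$ for each nonempty $M\subset N$. We shall use the following result.

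\medskip
\noindent\textbf{Young's theorem} \citep{Young87}. \textit{If $R$ is continuous and consistent and satisfies equal treatment of equals, it has a parametric representation. That is, there is a continuous function $f:\mathbb{R}_+\times[0,1]\to\mathbb{R}_+$, nondecreasing in its second argument, with $f(a,0)=0$ and $f(a,1)=a$, such that $R_i(N,c,E)=f(c_i,\lambda)$ whenever $\sum_{k\in N}f(c_k,\lambda)=E$.}

\subsection{Historical claims problems}

We follow \cite{GMMS25}. A \textbf{history} $h$ is a finite, possibly empty, list of past claims vectors and allocations for $N$. Let $\Delta^c$ and $\Delta^x$ be the sums of those claims vectors and of those allocations. A \textbf{general rule} $S$ selects an allocation $S(N,c,E,h)$ of $(N,c,E)$ for each problem and history. An \textbf{operator} maps standard rules to general rules. The \textbf{historical operator} is given by
$$
\Phi_i(R)(N,c,E,h)=\min\{c_i,\ R_i(N,c+\Delta^c-\Delta^x,E)+\lambda\},
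$$
where $\lambda\ge0$ makes awards add up to $E$.

\subsection{Grievances}

A \textbf{stream} for $N$ is a finite sequence of problems $(N,c^t,E^t)$, $t=1,\dots,T$. A \textbf{plan} $y=(y^1,\dots,y^T)$ specifies an allocation for each of them. A general rule \textbf{generates} a plan when it is applied period after period, starting from the empty history. Bars denote cumulative sums. For instance, $\bar y^t=y^1+\dots+y^t$ and $\bar y^0=0$.

Fix a rule $R$. The \textbf{entitlements} at date $t$, and the \textbf{grievances} under a plan $y$, are
$$
r^t=R(N,\bar c^t,\bar E^t)\qquad\text{and}\qquad g^t(y)=r^t-\bar y^t\in Z^N.
$$
Let $n\ge2$. An \textbf{index} is a function $I:Z^N\to\mathbb{R}_+$ that is convex, positively homogeneous of degree one, invariant under permutations, and positive away from the origin. Symmetric norms are indices, and so is $\max_i z_i$, which only counts shortfalls. Each index is subadditive and Lipschitz, and lies between two positive multiples of $\|\cdot\|$. The \textbf{injustice} of a plan is
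$$
I[y]=\max_{1\le t\le T}I(g^t(y)).
$$
The \textbf{ratio} $\kappa_I(S,R,N)$ is the least $\kappa$ such that $I[x]\le\kappa I[y]$ for each stream for $N$ and each plan $y$, where $x$ is the plan generated by $S$. It is infinite if there is no such $\kappa$. Note that $y$ may be chosen with knowledge of the whole stream. We drop the subscript when $I=\|\cdot\|$.

Finally, for $u,v\in Z^N$, $v$ \textbf{majorizes} $u$ if, for each $k$, the sum of the $k$ largest entries of $u$ is at most that of $v$. In that case, $u$ is a convex combination of permutations of $v$ \citep{Rado52}, and hence $I(u)\le I(v)$ for each index.

\section{The direct approach}

\subsection{A redress operator}

Our operator computes current entitlements, subtracts past awards, and shifts the result by a common amount within the bounds set by present claims.

\medskip
\noindent\textbf{Redress operator}. For each $(N,c,E,h)$ and each $i\in N$,
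$$
\Psi_i(R)(N,c,E,h)=\med\left\{0,\ R_i\big(N,c+\Delta^c,E+\Delta^x(N)\big)-\Delta^x_i+\lambda,\ c_i\right\},
$$
where $\lambda\in\mathbb{R}$ makes awards add up to $E$.
\medskip

Each award is continuous and nondecreasing in $\lambda$, and ranges from $0$ to $c_i$. Hence a suitable $\lambda$ exists, and all suitable values give the same allocation. With an empty history, $\Psi(R)$ agrees with $R$.

Let $x$ be generated by $\Psi(R)$, and let $\lambda$ be the shift in period $t$. If $x^t_i<c^t_i$, then $g^t_i(x)\le-\lambda$. If $x^t_j>0$, then $g^t_j(x)\ge-\lambda$. Therefore,
\begin{equation}\label{eq_level}
x^t_i<c^t_i\ \text{ and }\ x^t_j>0\quad\Longrightarrow\quad g^t_i(x)\le g^t_j(x).
\end{equation}
This limits how much more any coalition can obtain under a plan with small grievances.

\begin{lemma}\label{lem_coal}
Let $R$ be a rule, let $x$ be generated by $\Psi(R)$ on a stream, and let $y$ be a plan with $g^t_j(y)-g^t_i(y)\le w$ for all $t$, $i$ and $j$. Then $d^t=\bar y^t-\bar x^t$ satisfies
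$$
d^t(M)\le\frac w2\,|M|\,(n-|M|)\qquad\text{for each $t$ and each }M\subseteq N.
$$
\end{lemma}

\begin{proof}
Suppose that the largest excess of the left side over the right side is $\eta>0$. Take the earliest $t$ at which it is attained and, at that date, a largest $M$ attaining it. Let $k=|M|$. Then $t\ge1$ and $d^t(M)>d^{t-1}(M)$, that is, $y^t(M)>x^t(M)$. As $y^t(N)=x^t(N)$, there are $i\in M$ and $j\notin M$ with $x^t_i<y^t_i\le c^t_i$ and $x^t_j>y^t_j\ge0$. Since $d^t=g^t(x)-g^t(y)$, (\ref{eq_level}) gives $d^t_i-d^t_j\le w$. The excess of $M\cup\{j\}$ is strictly below $\eta$, so
\begin{align*}
2d^t(M)&=d^t(M\setminus\{i\})+d^t(M\cup\{j\})+d^t_i-d^t_j\\
&<\frac w2\big[(k-1)(n-k+1)+(k+1)(n-k-1)\big]+2\eta+w\\
&=wk(n-k)+2\eta.
\end{align*}
This contradicts the choice of $M$.
\end{proof}

For an index $I$, let
$$
w_I=\max\{z_i-z_j:\ i,j\in N,\ I(z)\le1\},\qquad p=\left(\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2\right),
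$$
and
$$
\kappa^*_I=1+w_I\,I(p).
$$
The following table gives four examples.

\begin{center}
\begin{tabular}{llcl}
\toprule
Index & $I(z)$ & $w_I$ & $\kappa^*_I$\\
\midrule
Largest gap & $\|z\|$ & $2$ & $n$\\
Largest shortfall & $\max_i z_i$ & $n$ & $1+n(n-1)/2$\\
Total shortfall & $\sum_i\max\{z_i,0\}$ & $2$ & $1+\lfloor n^2/4\rfloor$\\
Euclidean & $(\sum_i z_i^2)^{1/2}$ & $\sqrt2$ & $1+\sqrt{(n^3-n)/6}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{thm_upper}
For each rule $R$, each $N$ with $n\ge2$, and each index $I$, we have $\kappa_I(\Psi(R),R,N)\le\kappa^*_I$.
\end{theorem}

\begin{proof}
Let $y$ be a plan and $B=I[y]$. Lemma \ref{lem_coal} applies with $w=w_IB$. The $k$ largest entries of $p$ add up to $k(n-k)/2$, so $wp$ majorizes $d^t$. Hence
$$
I(g^t(x))\le I(g^t(y))+I(d^t)\le B+w_IB\,I(p).\qedhere
$$
\end{proof}

\subsection{Optimality of the operator}\label{sec_staged}

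Our lower bounds use streams along which entitlements are almost linear. Let $R$ be continuous. A \textbf{base} is a problem $(N,c^\circ,E^\circ)$ such that $r^\circ=R(N,c^\circ,E^\circ)$ is interior and $R(N,\rho c^\circ,\rho E^\circ)=\rho r^\circ$ for each $\rho>0$. Fix a base, a large number $A$ and a large integer $m$. A \textbf{staged stream} opens with the problem $(N,Ac^\circ,AE^\circ)$ and continues with finitely many stages. Each stage consists of $m$ identical rounds and is of one of two kinds.

\begin{itemize}
\item In a \textbf{forced stage} with shift $u\in Z^N$, a round has one period for each agent $k$. In that period, $k$ claims $Ac^\circ_k/m$, the others claim nothing, and the endowment is $(Ar^\circ_k-u_k)/m$.
\item An \textbf{open stage} for $\{i,j\}$ is like a forced stage with shift $0$, except that the periods of $i$ and $j$ are merged. In the merged period they claim $Ac^\circ_i/m$ and $Ac^\circ_j/m$, and the endowment is $A(r^\circ_i+r^\circ_j)/m$.
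\end{itemize}

Let $\rho_t=A(1+\nu/m)$, where $\nu$ is the number of rounds completed by the end of period $t$. The \textbf{deficit} of a plan $y$ is $z^t(y)=\rho_tr^\circ-\bar y^t$. It belongs to $Z^N$ at the end of each round. A forced stage changes the deficit of every plan by $u$. An open stage changes it by $\tau(\mathbf{e}_i-\mathbf{e}_j)$, where $\tau$ depends on the plan. A prescribed $\tau$ can be achieved \textbf{evenly}, by awarding $(Ar^\circ_i-\tau)/m$ and $(Ar^\circ_j+\tau)/m$ in each round. An \textbf{even plan} awards $Ar^\circ$ in the first period and proceeds evenly in each open stage.

In each construction below, the number of stages and the prescribed values of $u$ and $\tau$ are bounded independently of $A$ and $m$. As $r^\circ$ is interior, these problems and awards are feasible for large $A$. For fixed $A$, the cumulative problem at date $t$ is within $O(A/m)$ of $(N,\rho_tc^\circ,\rho_tE^\circ)$, and it lies in a compact set, on which $R$ is uniformly continuous. We let $A\to\infty$, with $m=m(A)$ sufficiently large, and write $o(1)$ for terms that vanish uniformly over the dates and streams considered. Then:

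\begin{itemize}
\item[(F1)] For every plan, $g^t(y)=z^t(y)+o(1)$.
\item[(F2)] During a forced stage, or an open stage in which $y$ proceeds evenly, $z^t(y)$ is within $o(1)$ of the segment joining its values at the start and at the end of the stage.
\end{itemize}

In particular, if the deficit of an even plan $y$ has index at most $1$ at the end of each stage, then $I[y]\le1+o(1)$.

\begin{theorem}\label{thm_lower}
Let $R$ be continuous and satisfy equal treatment of equals. For each general rule $S$, each $N$ with $n\ge2$, and each index $I$, we have $\kappa_I(S,R,N)\ge\kappa^*_I$.
\end{theorem}

\begin{proof}
By equal treatment of equals, $c^\circ=(2,\dots,2)$ and $E^\circ=n$ form a base. Let $w=w_I$ and $\varepsilon\in(0,1)$. We build a staged stream and an even plan $y$ step by step. Let $x$ be generated by $S$, and let $d=\bar y-\bar x=z(x)-z(y)$, evaluated at the end of the part built so far. Forced stages do not change $d$.

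Suppose that $I(d)<wI(p)$ and that $|d_i-d_j|\le(1-\varepsilon)w$ for some $i\ne j$. By symmetry of $I$, there is $v\in Z^N$ with $I(v)\le1$ and $v_i-v_j=w$. Let $v'$ result from exchanging its entries $i$ and $j$. Append a forced stage that brings $z(y)$ to $(v+v')/2$, and then an open stage for $\{i,j\}$. This determines the awards made by $S$ in both stages. We are still free to let $z(y)$ end the open stage at $v$ or at $v'$. The two resulting values of $d_i-d_j$ differ by $2w$, so one choice gives $|d_i-d_j|\ge w$. We make that choice. Neither $d_i+d_j$ nor the other entries of $d$ change. Thus, $\sum_kd_k^2$ increases by at least
$$
\frac{w^2-(1-\varepsilon)^2w^2}2\ge\frac{\varepsilon w^2}2.
$$

Repeat this step as long as possible. The set $\{d:I(d)<wI(p)\}$ is bounded, so the number of steps has a bound that depends only on $I$ and $\varepsilon$. At the end, either $I(d)\ge wI(p)$, or any two entries of $d$ differ by more than $(1-\varepsilon)w$. In the latter case, label the agents so that $d$ is decreasing, and let $M=\{1,\dots,k\}$. Then
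$$
n\,d(M)=\sum_{i\in M,\,j\notin M}(d_i-d_j)\ge(1-\varepsilon)w\sum_{i\in M,\,j\notin M}(p_i-p_j)=n(1-\varepsilon)w\,p(M),
$$
so $d$ majorizes $(1-\varepsilon)wp$. In both cases, $I(d)\ge(1-\varepsilon)wI(p)$.

Append a last forced stage that brings $z(y)$ to $d/I(d)$. Then $z(x)=d+d/I(d)$ has index $1+I(d)$. By (F1) and (F2),
$$
I[x]\ge1+(1-\varepsilon)wI(p)-o(1)\qquad\text{and}\qquad I[y]\le1+o(1).
$$
It remains to let $A\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The historical operator was derived from other principles, and it offers no guarantee of this kind.

\begin{proposition}\label{prop_hist}
Let $R$ be continuous and satisfy equal treatment of equals, and let $n\ge3$. Then $\kappa_I(\Phi(R),R,N)=\infty$ for each index $I$.
\end{proposition}

\begin{proof}
Label three of the agents $1$, $2$ and $3$. We build a stream of $m$ cycles and a plan $y$. Let $\delta=1/m$. At the start of a cycle, given the history generated by $\Phi(R)$, let
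$$
\widetilde c=\Delta^c-\Delta^x+\delta(\mathbf{e}_1+\mathbf{e}_2+\mathbf{e}_3)\qquad\text{and}\qquad a=R(N,\widetilde c,\delta).
$$
Write $\{1,2\}=\{i,j\}$ with $a_i\le\delta/2$. In the first period of the cycle, $j$ alone claims $\delta$ and the endowment is $0$. In the second, $i$ and $3$ alone claim $\delta$ each and the endowment is $\delta$. The operator then applies $R$ to $(N,\widetilde c,\delta)$, and $\lambda=(\delta-a_i-a_3)/2$ balances the awards. So agent $3$ receives $(\delta+a_3-a_i)/2\ge\delta/4$. The plan $y$ gives the whole of this endowment to $i$.

The cycle ends with one period for each agent, in which only she has a claim. Agent $i$ claims $\delta$ with endowment $0$. Agents $j$ and $3$ each claim $\delta$ with endowment $\delta$. Each remaining agent claims $2\delta$ with endowment $\delta$.

Over a cycle, each agent claims $2\delta$ and receives $\delta$ under $y$. By equal treatment of equals, $y$ leaves no grievance at the end of a cycle. By uniform continuity, $I[y]\to0$ as $m\to\infty$. Under $\Phi(R)$, agent $3$ receives at least $5/4$ in total, while her final entitlement is $1$.
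\end{proof}

\section{The axiomatic approach}

We now consider three axioms for a general rule $S$. The first is taken from \cite{GMMS25}. It says that a subgroup that reconsiders its total award, in the light of its own history, confirms the original division. Let $h_M$ be the restriction of the history $h$ to $M$.

\medskip
\noindent\textbf{Consistency}. If $x=S(N,c,E,h)$ and $\varnothing\ne M\subset N$, then $x_M=S(M,c_M,x(M),h_M)$.
\medskip

The other two refer to a standard rule $R$. Throughout this section, injustice is measured with the index $\|\cdot\|$. This choice does not matter for the first of them.

\medskip
\noindent\textbf{Bounded redress}. For each $N$ with $n\ge2$, $\kappa(S,R,N)<\infty$.

\medskip
\noindent\textbf{Optimal redress}. For each $N$ with $n\ge2$, $\kappa(S,R,N)\le n$.
\medskip

Their compatibility with consistency depends on one number. The \textbf{minimal marginal share} of $R$ is
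$$
\sigma(R)=\inf\frac{R_i(N,c,E')-R_i(N,c,E)}{E'-E},
$$
where the infimum runs over two-agent populations $N$, agents $i\in N$, claims $c$, and endowments $E<E'$ at both of which $R$ selects an interior allocation. The two agents' quotients add up to one, so $\sigma(R)\le1/2$ for rules treating equals equally. Each $R^\theta$ has $\sigma(R^\theta)=1/2$. The proportional rule has $\sigma(R)=0$, as claims can be arbitrarily unequal. So does the Talmud rule, which for claims $(2,4)$ awards $1$ to the first agent at each $E\in[2,4]$.

\subsection{Consistency and bounded redress}

The next lemma explains the obstacle. Consistency makes each pair of agents settle its own accounts. In doing so, the pair hardly moves an agent whose marginal share is small. But if that agent is the only link between two others, she has to be moved back and forth in order to transfer resources from one of them to the other.

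\begin{lemma}\label{lem_three}
Let $R$ be continuous, scale invariant and consistent, and satisfy equal treatment of equals. Let $S$ be a consistent general rule for which
$$
\kappa_2=\max_{k\in\{1,3\}}\kappa(S,R,\{k,2\})\qquad\text{and}\qquad\kappa_3=\kappa(S,R,\{1,2,3\})
$$
are finite. Then:
\begin{itemize}
\item[(a)] $\sigma(R)>0$.
\item[(b)] If $\kappa_2\le2$, then $\kappa_3\ge1+1/\sigma(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Young's theorem, $R$ has a parametric representation. Given two claims $a,b>0$, let $\pi(E)$ be the award to claim $b$. Both $\pi(E)$ and $E-\pi(E)$ are nondecreasing. Hence $\pi$ is Lipschitz, and the endowments with interior allocations form an open interval. Call $s\in[0,1]$ a \textit{slope} if $s=\pi'(E_0)$ for some $a$, $b$ and some $E_0$ in that interval. Each quotient in the definition of $\sigma(R)$ is an average of slopes, and each slope is a limit of such quotients. So $\sigma(R)$ is the infimum of the slopes.

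Fix a slope $s$, with its $a$, $b$ and $E_0$. Let $N=\{1,2,3\}$,
$$
c^\circ=(a,b,a)\qquad\text{and}\qquad r^\circ=\big(E_0-\pi(E_0),\ \pi(E_0),\ E_0-\pi(E_0)\big).
$$
By the parametric representation and scale invariance, these define a base. Each staged stream for $N$ used below admits an even plan whose deficit has norm at most $1$ at the end of each stage. Let $x$ be generated by $S$, and write $z^t=z^t(x)$ and $W=\kappa_3+1$. In the first period, zero injustice is feasible, so $z^1=0$. By (F1) and (F2), $\|z^t\|\le W$ at all dates, for large $A$.

Let $P=\{k,2\}$ with $k\in\{1,3\}$. The \textit{reduced stream} of $P$ consists of the problems $(P,c^t_P,x^t(P))$. By consistency and induction on $t$, $S$ generates $x_P$ on it. Let $y'$ be any plan for the reduced stream, and let $z'=\rho_tr^\circ_P-\bar y'^{\,t}$ be its deficit at date $t$. The cumulative endowment is $\rho_tE_0-z'(P)$, and $|z'(P)|=|z^t(P)|\le2W$. By uniform continuity, scale invariance and $\rho_t\ge A$, the entitlement of agent $2$ in the reduced stream is
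$$
\rho_t\,\pi\!\left(E_0-\frac{z'(P)}{\rho_t}\right)+o(1)=\rho_tr^\circ_2-s\,z'(P)+o(1).
$$
Hence her grievance in the reduced stream is
\begin{equation}\label{eq_pair}
q(z')+o(1),\qquad\text{where }\ q(z')=z'_2-s\,z'(P)=(1-s)z'_2-sz'_k.
\end{equation}
The grievance of agent $k$ is the opposite. Note that $|q(z')|\le\|z'\|$.

\medskip
\noindent\textit{Part (a).} Let $H=\lceil W\rceil+1$. Consider $H$ repetitions of the following three stages: an open stage for $\{1,2\}$, an open stage for $\{2,3\}$, and a forced stage with shift $(1,0,-1)$. An even plan can end these stages with deficits $(-1,1,0)$, $(-1,0,1)$ and $0$.

Let $\zeta_\nu$ be the largest value of $|z^t_2|$ up to the end of stage $\nu$, with $\zeta_0=0$. If stage $\nu$ is forced, then $\zeta_\nu\le\zeta_{\nu-1}+o(1)$. If it is an open stage for $P$, take the reduced stream of $P$ up to the end of that stage. Let $y'$ copy $x_P$ before the stage and proceed evenly with $\tau=0$ during it. By (\ref{eq_pair}), its injustice is at most $\zeta_{\nu-1}+2sW+o(1)$. The injustice of $x_P$ is at most $\kappa_2$ times as large. Using (\ref{eq_pair}) again,
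$$
\zeta_\nu\le\kappa_2(\zeta_{\nu-1}+2sW)+2sW+o(1).
$$
By induction, $\zeta_{3H}\le Ks+o(1)$, where $K>0$ depends only on $\kappa_2$ and $\kappa_3$.

Now $z_1$ rises by $1$ over each forced stage and is unchanged over each open stage for $\{2,3\}$. Over an open stage for $\{1,2\}$, its change is the opposite of that of $z_2$, so it falls by at most $2\zeta_{3H}$. At the last date, therefore,
$$
W\ge z_1\ge H(1-2Ks)-o(1).
$$
As $H\ge W+1$, we obtain $s\ge1/(2KH)$. This bound is the same for all slopes, so $\sigma(R)>0$.

\medskip
\noindent\textit{Part (b).} We first show that
\begin{equation}\label{eq_exact}
q(z^t_P)=o(1)\quad\text{whenever $t$ ends an open stage for }P.
\end{equation}
Suppose that $q(z^t_P)\ge0$; the other case follows by reversing signs. Take the reduced stream of $P$ up to $t$. Let $y'$ copy $x_P$ before the stage, and then proceed evenly so as to bring $q$ to $-W$. Prolong this two-agent stream by a forced stage with base $(P,c^\circ_P,E_0)$ and shift $2W(\mathbf{e}_2-\mathbf{e}_k)$. This stage keeps $z'(P)$ constant up to $o(1)$, so (\ref{eq_pair}) remains valid. It raises $q$ by $2W$ under every plan. Thus, $y'$ has injustice at most $W+o(1)$, whereas $S$ leaves agent $2$ with the grievance $q(z^t_P)+2W+o(1)$. As $\kappa_2\le2$, (\ref{eq_exact}) follows.

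Let $H$ now be any positive integer, and consider a stream of $H$ moves. An odd move is an open stage for $\{1,2\}$ followed by a forced stage with shift $(1,-1,0)$. An even move is an open stage for $\{2,3\}$ followed by a forced stage with shift $(0,1,-1)$. The stream closes with a forced stage with shift $(1,0,-1)$. An even plan can end each open stage at the opposite of the next shift, so that its deficit has norm at most $1$ at the end of each stage.

Let $v_0=0$. Let $v_\nu$ be the value after move $\nu$ of $z_1$ if $\nu$ is odd, and of $-z_3$ if $\nu$ is even. At the start of an odd move $\nu$, we have $z_1+z_2=v_{\nu-1}$. By (\ref{eq_exact}), its open stage ends with $z_1=(1-s)v_{\nu-1}+o(1)$. Likewise, the open stage of an even move ends with $-z_3=(1-s)v_{\nu-1}+o(1)$. In both cases,
$$
v_\nu=1+(1-s)v_{\nu-1}+o(1).
$$
After the closing stage, $\|z\|\ge1+v_H$. Letting $A\to\infty$ gives $\kappa_3\ge1+\sum_{\nu=0}^{H-1}(1-s)^\nu$. As $H$ is arbitrary, $\kappa_3\ge1+1/s$ for each slope $s$.
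\end{proof}

Part (a) shows that no consistent general rule has finite ratios for the proportional rule, or for the Talmud rule, even if populations have at most three agents. The next result shows that this is the only obstacle, apart from inconsistency of $R$ itself.

\begin{theorem}\label{thm_bounded}
Let $R$ be continuous and scale invariant, and satisfy equal treatment of equals. There is a general rule satisfying consistency and bounded redress for $R$ if and only if $R$ is consistent and $\sigma(R)>0$.
\end{theorem}

\begin{proof}
Let $S$ satisfy both axioms. Each one-period stream admits a plan with zero injustice, so $S$ agrees with $R$ at the empty history. Hence $R$ is consistent, and $\sigma(R)>0$ by Lemma \ref{lem_three}.

Conversely, let $R$ be consistent with $\sigma(R)>0$, and let $f$ be a parametric representation of it. Define
$$
S_i(N,c,E,h)=\med\{0,\ f(c_i+\Delta^c_i,\mu)-\Delta^x_i,\ c_i\},
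$$
where $\mu\in[0,1]$ makes awards add up to $E$. Each award is continuous and nondecreasing in $\mu$ and ranges from $0$ to $c_i$, so $S$ is well defined. Given $\mu$, each award depends only on the agent's own data. The same $\mu$ thus solves the problem of any subgroup, so $S$ is consistent.

Let $K=1/\sigma(R)$. If $\mu\le\lambda$, $f(b,\mu)>0$ and $f(b,\lambda)<b$, then
\begin{equation}\label{eq_comp}
f(a,\lambda)-f(a,\mu)\le K\,[f(b,\lambda)-f(b,\mu)]\qquad\text{for each }a\ge0.
\end{equation}
Indeed, suppose the left side is positive. For small $\varepsilon>0$, take two parameters in $[\mu,\lambda]$ at which $f(a,\cdot)$ equals $f(a,\mu)+\varepsilon$ and $f(a,\lambda)-\varepsilon$. Both give interior allocations for the claims $(a,b)$. Applying the definition of $\sigma(R)$ and letting $\varepsilon\to0$ yields (\ref{eq_comp}).

Fix a stream and a plan $y$ with injustice $B$, and let $x$ be generated by $S$. Let $d^t=\bar y^t-\bar x^t$, so that $\|g^t(x)-d^t\|\le B$. Let $\ell^t=\bar c^t-\bar y^t$ be the cumulative losses under $y$, which are nondecreasing in $t$. Define
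$$
F_k=\max\{d^t(M):\ 0\le t\le T,\ |M|=k\}.
$$
Then $F_0=F_n=0$.

Suppose that $F_k>nB$. Among the pairs $(t,M)$ with $|M|=k$, choose one with the earliest date that maximizes
$$
d^t(M)-\sum_{j\in N}\min\{\ell^t_j,B\}.
$$
The maximum is at least $F_k-nB>0$. So $t\ge1$ and $d^t(M)\ge F_k-nB$. The expression increases strictly from $t-1$ to $t$, and hence
$$
\sum_{i\in M}(y^t_i-x^t_i)=\sum_{j\notin M}(x^t_j-y^t_j)>\sum_{j:\ \ell^t_j\le B}(c^t_j-y^t_j)\ge0.
$$
Thus, there is $i\in M$ with $x^t_i<c^t_i$, and there is $j\notin M$ with $x^t_j>0$ and $\ell^t_j>B$.

Let $\mu$ be the parameter that $S$ uses at $t$, and let $\lambda$ be a parameter giving $r^t$. By the definition of $S$, $\bar x^t_i\ge f(\bar c^t_i,\mu)$ and $0<\bar x^t_j\le f(\bar c^t_j,\mu)$. Also, $f(\bar c^t_j,\lambda)=r^t_j\le\bar y^t_j+B<\bar c^t_j$. If $\mu>\lambda$, then $g^t_i(x)\le0$. If $\mu\le\lambda$, then (\ref{eq_comp}) with $a=\bar c^t_i$ and $b=\bar c^t_j$ gives $g^t_i(x)\le Kg^t_j(x)$. In both cases, $g^t_i(x)\le K\max\{0,g^t_j(x)\}$. Moreover,
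\begin{align*}
d^t_i&=d^t(M)-d^t(M\setminus\{i\})\ge F_k-F_{k-1}-nB,\\
d^t_j&=d^t(M\cup\{j\})-d^t(M)\le F_{k+1}-F_k+nB.
\end{align*}
We conclude that $F_k>nB$ implies
\begin{equation}\label{eq_rec}
F_k-F_{k-1}\le(n+1)B+K\max\{0,\ F_{k+1}-F_k+(n+1)B\}.
\end{equation}

Let $k^*\le n$ be the least $k\ge1$ with $F_k\le nB$. If $k^*>1$, then $F_{k^*}-F_{k^*-1}<0$, and we can apply (\ref{eq_rec}) successively for $k=k^*-1,\dots,1$. In either case, $F_1\le K'B$, where $K'$ depends only on $K$ and $n$. As $d^t\in Z^N$, we have $\|d^t\|\le(n-1)F_1$. Therefore, $\|g^t(x)\|\le[1+(n-1)K']B$ at each date.
\end{proof}

\subsection{Consistency and optimal redress}

We first identify the rules whose minimal marginal share is as large as possible.

\begin{lemma}\label{lem_half}
If $R$ is continuous, order preserving, scale invariant and consistent, and $\sigma(R)=1/2$, then $R$ belongs to the reverse TAL-family.
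\end{lemma}

\begin{proof}
Let $f$ be a parametric representation of $R$. As $\sigma(R)=1/2$, the award to a claim $a$ minus the award to a claim $b$ is the same at all interior allocations that $R$ selects for $(a,b)$. When such allocations exist, denote this difference by $\delta(a,b)$. By scale invariance, $\delta(\rho a,\rho b)=\rho\,\delta(a,b)$.

Let $u$ and $v$ be close to $1$. By continuity and equal treatment of equals, $R$ selects an interior allocation for the claims $(uv,v,1)$ and the endowment $3/2$. By consistency,
$$
\delta(uv,1)=\delta(uv,v)+\delta(v,1)=v\,\delta(u,1)+\delta(v,1).
$$
Exchanging $u$ and $v$ gives $(v-1)\delta(u,1)=(u-1)\delta(v,1)$. So there is $\theta$ such that $\delta(a,b)=\theta(a-b)$ whenever $a/b$ is close to $1$. By order preservation, $\theta\in[0,1]$.

Fix $\lambda$, and consider the open set $U=\{a>0:0<f(a,\lambda)<a\}$. On any interval of positive claims disjoint from $U$, continuity implies that $f(\cdot,\lambda)$ is identically zero or is the identity. If $U$ is empty, $\lambda$ thus only arises when $E=0$ or $E=c(N)$, where all rules agree.

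Otherwise, $f(a,\lambda)-\theta a$ is locally constant on $U$. Let $\xi$ be its value on a component of $U$. Both $\theta a+\xi$ and $(1-\theta)a-\xi$ are positive there and nondecreasing in $a$. A finite right endpoint of the component would then belong to $U$, which is impossible. Hence $U=(a_0,\infty)$ for some $a_0\ge0$. If $a_0>0$, then either $f(\cdot,\lambda)$ vanishes on $(0,a_0]$ and $\theta a_0+\xi=0$, or it is the identity there and $\theta a_0+\xi=a_0$. In all cases, $f(a,\lambda)=\med\{0,\theta a+\xi,a\}$ for each $a\ge0$. Therefore, $R=R^\theta$.
\end{proof}

\begin{theorem}\label{thm_char}
Let $R$ be continuous, order preserving and scale invariant. There is a general rule satisfying consistency and optimal redress for $R$ if and only if $R$ belongs to the reverse TAL-family.
\end{theorem}

\begin{proof}
Suppose that such a general rule exists. By Theorem \ref{thm_bounded}, $R$ is consistent. By Lemma \ref{lem_three}(b), $3\ge1+1/\sigma(R)$. So $\sigma(R)=1/2$, and Lemma \ref{lem_half} applies.

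Conversely, let $R=R^\theta$ and define
\begin{equation}\label{eq_Stheta}
S^\theta_i(N,c,E,h)=\med\{0,\ \theta(c_i+\Delta^c_i)-\Delta^x_i+\mu,\ c_i\},
\end{equation}
where $\mu\in\mathbb{R}$ makes awards add up to $E$. As in the proof of Theorem \ref{thm_bounded}, $S^\theta$ is well defined and consistent. It may violate (\ref{eq_level}) when some entitlement is zero or equals the cumulative claim, so Lemma \ref{lem_coal} needs to be refined.

Fix a stream and a plan $y$ with injustice $B$, and let $x$ be generated by $S^\theta$. Let $d^t=\bar y^t-\bar x^t$ and $\ell^t=\bar c^t-\bar y^t$. Then $d^t\in Z^N$ and
\begin{equation}\label{eq_triv}
-\ell^t\le d^t\le\bar y^t.
\end{equation}
Given a date $t\ge0$ and $M\subseteq N$, let
\begin{align*}
\alpha&=|\{i\in M:\bar y^t_i>B\}|, & Y&=\sum_{i\in M:\ \bar y^t_i\le B}\bar y^t_i,\\
\beta&=|\{j\notin M:\ell^t_j>B\}|, & L&=\sum_{j\notin M:\ \ell^t_j\le B}\ell^t_j.
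\end{align*}
We claim that
\begin{equation}\label{eq_inv}
d^t(M)\le B\alpha\beta+Y+L.
\end{equation}
Suppose that the largest excess of the left side over the right side is $\eta>0$. Take the earliest $t$ at which it is attained and, at that date, a largest $M$ attaining it. Then $t\ge1$. By (\ref{eq_triv}), $d^t(M)\le Y$ if $\alpha=0$, and $d^t(M)=-d^t(N\setminus M)\le L$ if $\beta=0$. So $\alpha,\beta\ge1$.

\medskip
\noindent\textit{Step 1. There is $i\in M$ with $\bar y^t_i>B$ and $x^t_i<y^t_i$, and there is $j\notin M$ with $\ell^t_j>B$ and $x^t_j>y^t_j$.}

Let primes denote values for $M$ at date $t-1$, so that $\alpha'\le\alpha$ and $\beta'\le\beta$. If there is no such $i$, then
\begin{equation}\label{eq_incr}
d^t(M)-d^{t-1}(M)\le\sum_{i\in M:\ \bar y^t_i\le B}y^t_i\le Y-Y'+B(\alpha-\alpha').
\end{equation}
The last inequality holds because $\alpha-\alpha'$ terms, each at most $B$, appear in $Y'$ and not in $Y$. We distinguish two cases.
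\begin{itemize}
\item If $\alpha'=0$, then $d^{t-1}(M)\le Y'$ by (\ref{eq_triv}). So $d^t(M)\le Y+B\alpha$, and (\ref{eq_inv}) holds. This contradicts $\eta>0$.
\item If $\alpha'\ge1$, then
$$
\alpha\beta-\alpha'\beta'=(\alpha-\alpha')\beta+\alpha'(\beta-\beta')\ge(\alpha-\alpha')+(\beta-\beta').
$$
Also, $L-L'\ge-B(\beta-\beta')$. So the right side of (\ref{eq_inv}) rises by at least $Y-Y'+B(\alpha-\alpha')$ from $t-1$ to $t$. By (\ref{eq_incr}), the excess at $t-1$ was at least $\eta$. This contradicts the choice of $t$.
\end{itemize}
Hence $i$ exists. To obtain $j$, apply the same argument with $c^t-x^t$, $c^t-y^t$ and $N\setminus M$ in place of $x^t$, $y^t$ and $M$ at all dates. This substitution exchanges $(\alpha,Y)$ with $(\beta,L)$ and leaves both sides of (\ref{eq_inv}) unchanged.

\medskip
\noindent\textit{Step 2. These agents satisfy $d^t_i-d^t_j\le2B$.}

Write $r^t_k=\med\{0,\theta\bar c^t_k+\lambda,\bar c^t_k\}$, and let $\mu$ be the parameter in (\ref{eq_Stheta}) at $t$. As $r^t_i\ge\bar y^t_i-B>0$, we have $r^t_i\le\theta\bar c^t_i+\lambda$. As $x^t_i<c^t_i$, we have $\bar x^t_i\ge\theta\bar c^t_i+\mu$. Hence $d^t_i\le B+\lambda-\mu$. Likewise, $r^t_j<\bar c^t_j$ gives $r^t_j\ge\theta\bar c^t_j+\lambda$, and $x^t_j>0$ gives $\bar x^t_j\le\theta\bar c^t_j+\mu$. Hence $d^t_j\ge-B+\lambda-\mu$.

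\medskip
\noindent\textit{Step 3. Inequality (\ref{eq_inv}) holds.}

We have
\begin{align*}
d^t(M\setminus\{i\})&\le B(\alpha-1)(\beta+1)+Y+L+\eta,\\
d^t(M\cup\{j\})&<B(\alpha+1)(\beta-1)+Y+L+\eta.
\end{align*}
If $\alpha=1$, the first inequality follows from (\ref{eq_triv}). If $\alpha\ge2$, it follows from the definition of $\eta$: removing $i$ lowers $\alpha$ by one, and either raises $\beta$ by one or adds $\ell^t_i\le B\le B(\alpha-1)$ to $L$. The second inequality is symmetric. It is strict because $\eta>0$ when $\beta=1$, and because $M$ is a largest maximizer when $\beta\ge2$. Adding the two inequalities and using Step 2,
$$
2d^t(M)=d^t(M\setminus\{i\})+d^t(M\cup\{j\})+d^t_i-d^t_j<2(B\alpha\beta+Y+L+\eta).
$$
This contradicts the choice of $M$, and (\ref{eq_inv}) is proved.

\medskip
Finally, take any date $t$ and any agent $k$. Then $d^t_k\le(n-1)B$, by (\ref{eq_triv}) if $\bar y^t_k\le B$, and by (\ref{eq_inv}) with $M=\{k\}$ otherwise. Likewise, $-d^t_k\le(n-1)B$, by (\ref{eq_triv}) if $\ell^t_k\le B$, and by (\ref{eq_inv}) with $M=N\setminus\{k\}$ otherwise. Therefore, $\|g^t(x)\|\le\|g^t(y)\|+\|d^t\|\le nB$.
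\end{proof}

Neither axiom alone singles out the family. By Theorem \ref{thm_upper}, optimal redress is attainable for every rule. And each consistent rule becomes a consistent general rule by ignoring history. Nor can optimal redress be weakened to bounded redress. The rule awarding $\min\{\lambda,\ \lambda/2+c_i/4,\ c_i\}$, with $\lambda\ge0$, is continuous, order preserving, scale invariant and consistent. Its interior awards grow with $\lambda$ at rate $1$ or $1/2$, and its minimal marginal share is $1/3$.

\section{Final remarks}

We have determined how closely a continuous rule treating equals equally can be honored over time without knowledge of the future. The answer depends on the number of agents and on the index of grievances, but not on the rule. The redress operator attains it while keeping only two numbers per agent, her total claims and her total awards.

Theorem \ref{thm_lower} also covers two wider classes of procedures. Lotteries do not lower the ratio for expected injustice: the expected awards of a random procedure define a general rule, whose injustice is no larger than the expected injustice, by convexity. Seeing a fixed number of periods ahead does not help either, because that many problems with zero claims can be inserted after each period.

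Once consistency is required, the choice of rule matters. Among continuous, order preserving and scale invariant rules, Theorem \ref{thm_char} gives a dynamic rationale for constrained equal awards, constrained equal losses, and the reverse TAL rules between them. For $\theta=0$, the general rule (\ref{eq_Stheta}) is the equal-weights version of the procedure known as dynamic max-min fairness \citep{Freeman18}. As $R^\theta$ divides losses in the way $R^{1-\theta}$ divides awards, requiring both to be divided alike (self-duality) leaves only the reverse Talmud rule. By Theorem \ref{thm_bounded}, a society committed to the proportional or the Talmud rule has to choose between consistency and bounded redress.

Our results concern the worst case, and the streams in the lower bounds are long. We have not determined the best ratio for a fixed horizon. We also leave open whether Theorem \ref{thm_char} holds for other indices, and which rules would be added to Theorems \ref{thm_bounded} and \ref{thm_char} without scale invariance.

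\end{document}
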